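# The Regret of Optimally Tuned Contextual Soft Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual soft elimination (CoSoftElim) is a softmax bandit policy whose projection of the contexts is meant to be meta-learned. Its known regret bound is $\tilde O(K^2d\sqrt n)$ for $K$ arms, $d$ features, and $n$ rounds. We determine, up to logarithmic factors, how far analysis and tuning together can improve this bound. We assume bounded linear mean rewards, sub-Gaussian noise, contexts drawn in advance, $d\ge4$, and $n$ at least a fixed power of $Kd$. The worst-case regret of the original tuning is then $\tilde\Theta(Kd\sqrt n)$, and that of the best tuning is
$$\tilde\Theta\big(\sqrt{Kd(K+d)n}\big).$$
The latter rate is attained with no learned projection. The matching lower bound is Bayesian: one prior over instances and context sequences forces this regret on every projection, regularizer, and temperature. Under this prior, in which some arms are noiseless, a perfectly meta-learned CoSoftElim is worse by a factor of $\tilde\Omega(\sqrt{K+d})$ than known policies that ignore the prior.

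## 1. Introduction

In a *contextual bandit* (Li et al., 2010), an agent repeatedly sees a *context*, pulls one of $K$ *arms*, and receives a noisy reward. Its *regret* is the reward lost by not knowing the best arm for each context. Most policies have parameters that govern exploration, and their regret is sensitive to them.

Kveton et al. (2020) proposed to *meta-learn* such parameters by gradient ascent on problems sampled from a prior. For linear rewards they designed CoSoftElim. This policy projects the context by a learned matrix $W$, fits a ridge regression for each arm, and samples from a softmax of squared standardized gaps. They proved an $\tilde O(K^2d\sqrt n)$ regret bound for $W=I_d$, and attributed its dependence on $K$ to a conservative analysis. In their experiments, learning $W$ reduced the regret substantially.

Both a better analysis and a better $W$ could therefore improve the bound. We ask where these improvements end. The natural target is $\tilde O(\sqrt{Kdn})$, which layered elimination policies attain without any prior (Chu et al., 2011; Li et al., 2019).

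We first sharpen the analysis. The original tuning has $\tilde O(Kd\sqrt n)$ regret, a factor of $K$ below the known bound. A lower temperature gives $\tilde O(K\sqrt{dn}+d\sqrt{Kn})$.

Our main result is that meta-learning cannot go further in general. For $d\ge4$ and $n$ at least a fixed power of $Kd$, we construct one prior under which *every* tuning has Bayes regret
$$\Omega\big(K\sqrt{dn}+d\sqrt{Kn/\log n}\big).$$
The prior draws a whole context sequence, independently of the instance, and some of its arms are noiseless. The bound concerns the global optimum of the meta-learning objective, so more samples or a better optimizer do not help.

The two terms have different causes. The first arises because many mediocre arms with equal estimates crowd an underestimated arm out of the softmax. The second arises because the policy biases its own estimates. Only a temperature of about $\sqrt d$ survives this bias, and such a temperature over-explores.

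Section 2 defines the setting. Sections 3 and 4 state the upper and lower bounds. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Setting

We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$, and $x\oplus y$ for concatenation. The vectors $e_j$ form the standard basis. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide logarithmic factors.

### 2.1 Linear Contextual Bandits

An *instance* consists of vectors $\theta_1,\dots,\theta_K\in\mathbb R^d$ with $\|\theta_i\|\le1$, and a zero-mean 1-sub-Gaussian noise distribution for each arm. We let $\theta_*=\theta_1\oplus\dots\oplus\theta_K$. A *task* is an instance together with contexts $x_1,\dots,x_n$, where $\|x_t\|\le2$. The constant 2 only saves normalizing factors.

In round $t$ the agent sees $x_t$, pulls arm $I_t$, and observes $Y_t=\mu_{I_t,t}+\eta_t$. Here $\mu_{i,t}=x_t^\top\theta_i$ and $\eta_t$ is fresh noise of the pulled arm. The regret on a task is
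$$R=\mathbb E\sum_{t=1}^n\Big(\max_i\mu_{i,t}-\mu_{I_t,t}\Big).$$
A *prior* draws an instance and, independently, a context sequence. The *Bayes regret* is the mean of $R$ under the prior.

### 2.2 Contextual Soft Elimination

A *tuning* consists of a matrix $W\in\mathbb R^{d\times d}$, a regularizer $\lambda>0$, and a *temperature* $w>0$. In the notation of Kveton et al. (2020), $w=\gamma^{-1/2}$. Let $A_{i,t}=\sum x_\ell x_\ell^\top$ and $b_{i,t}=\sum x_\ell Y_\ell$, where the sums are over rounds $\ell<t$ with $I_\ell=i$. Define
$$V_{i,t}=W^\top(WA_{i,t}W^\top+\lambda I_d)^{-1}W,\qquad \hat\theta_{i,t}=V_{i,t}b_{i,t}.$$
The *estimate* of arm $i$ is $\hat\mu_{i,t}=x_t^\top\hat\theta_{i,t}$ and its *width* is $s_{i,t}=\|x_t\|_{V_{i,t}}$. A *leader* is an arm with the largest estimate, denoted by $\hat\mu_{\max,t}$. CoSoftElim pulls arm $i$ with probability
$$\pi_{i,t}=\frac{\exp[-S_{i,t}]}{\sum_j\exp[-S_{j,t}]},\qquad S_{i,t}=\frac{(\hat\mu_{\max,t}-\hat\mu_{i,t})^2}{w^2s_{i,t}^2}.$$
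If $Wx_t=0$, all scores $S_{i,t}$ are set to zero. The softmax denominator lies in $[1,K]$. Hence $\pi_{i,t}\le\exp[-S_{i,t}]$, and each leader has probability at least $1/K$.

Let $\Sigma=W^\top W/\lambda$. Then $V_{i,t}=(\Sigma A_{i,t}+I_d)^{-1}\Sigma$. This is continuous in $\Sigma\succeq0$, and equals $(A_{i,t}+\Sigma^{-1})^{-1}$ when $\Sigma$ is invertible.

## 3. Upper Bound

Let $W=I_d$ and $\lambda=4$. We call $w$ *valid* if, with probability at least $1-1/n$, we have $|\hat\mu_{i,t}-\mu_{i,t}|\le ws_{i,t}$ for all $i$ and $t$.

Theorem 2 of Abbasi-Yadkori et al. (2011) supplies valid temperatures. It states that a ridge estimate with regularized Gram matrix $G$ satisfies
$$\|\hat\theta-\theta\|_G\le\sqrt{\log\det(G/\lambda)+2\log(1/\delta)}+\sqrt\lambda\|\theta\|$$
in all rounds, with probability at least $1-\delta$. Applying it to each arm separately, and then to all arms jointly, shows that both
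$$w_0=\sqrt{d\log(1+n/d)+2\log(Kn)}+2,\qquad w_1=\sqrt{Kd\log\big(n+n^2/(Kd)\big)}+2\|\theta_*\|$$
are valid. The second is the choice in the regret bound of Kveton et al. (2020).

**Theorem 1.** *Let $W=I_d$, $\lambda=4$, and $w$ be valid. Let $\Gamma=Kd\log(1+n/(Kd))$. Then on any task,*
$$R\le w\sqrt{2n\Gamma\log K}+(1+\sqrt{eK})\sqrt{2n(\Gamma+4K)}+4.$$

The proof is in Appendix A. The bound is $\tilde O\big((w+\sqrt K)\sqrt{Kdn}\big)$. This is $\tilde O(Kd\sqrt n)$ for $w=w_1$ and $\tilde O(\sqrt{Kd(K+d)n})$ for $w=w_0$. The gain comes from charging underestimation to realized prediction errors instead of confidence widths. The costs of a high temperature and of many arms then add instead of multiplying.

## 4. Lower Bounds

In all lower bounds we assume that
$$K\ge2,\qquad d\ge4,\qquad n\ge(Kd)^{C_0},\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. The letter $c$ denotes positive absolute constants. In every instance that we construct, $\|\theta_*\|\le1$ and each arm has either standard Gaussian noise or no noise.

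### 4.1 One Prior for All Tunings

**Theorem 2.** *Under (1), there is a finitely supported prior such that the Bayes regret of CoSoftElim with any tuning $(W,\lambda,w)$ is at least*
$$c\Big(K\sqrt{dn}+d\sqrt{Kn/\log n}\Big).$$

This matches Theorem 1 at $w=w_0$ up to logarithmic factors. Under this prior, optimizing all parameters therefore gains only a polylogarithmic factor over $W=I_d$, $\lambda=4$, and $w=w_0$. In contrast, the policy of Li et al. (2019), run with $Kd$ features, has $\tilde O(\sqrt{Kdn})$ regret on every task in the support.

Appendix F derives the theorem from the four results below. None of their tasks depends on the tuning.

### 4.2 Projections

We call a tuning *regular* if $\Sigma\succeq n^{-0.2}I_d$. A tuning that is not regular removes some direction or shrinks it strongly. A small family of tasks penalizes this, whatever the direction is.

**Lemma 3.** *Under (1), there is a set of at most $2d^3$ tasks such that any tuning that is not regular has $R\ge n^{0.55}/4$ on one of them.*

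The proof is in Appendix C.

### 4.3 High Temperatures

**Lemma 4.** *Under (1), for any $h\in(0,n^{0.1}]$, there is a task on which any regular tuning with $w\ge h$ has $R\ge h\sqrt{Kdn}/8$.*

The proof is also in Appendix C. Since $w_1\ge\sqrt{Kd}$, Lemma 4 and Theorem 1 show that the worst-case regret of the original tuning is $\tilde\Theta(Kd\sqrt n)$.

### 4.4 Low Temperatures

There are only $K$ arms and the contexts do not react to the agent. One might thus hope that a logarithmic temperature suffices. It does not.

**Theorem 5.** *There are absolute constants $c_*\in(0,1)$ and $d_0$ with the following property. Under (1) and for $d\ge d_0$, there is a task on which any regular tuning with $w^2\le c_*d/\log n$ has $R>n^{0.55}$.*

Appendix D contains a sketch and the proof. The threshold is within a logarithmic factor of the temperature $w_0$.

### 4.5 Crowding

The last obstacle does not depend on the temperature or on the form of the softmax. We call a policy *leader-first* if, in every round, each leader is at least as likely to be pulled as each arm that is not a leader. CoSoftElim is leader-first, even with a history-dependent temperature. So are Boltzmann exploration, the $\varepsilon$-greedy policy, and SquareCB (Foster and Rakhlin, 2020), when they act on the estimates of Section 2.2.

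**Theorem 6.** *Under (1), there is a task on which any leader-first policy that uses the estimates of a regular tuning has $R\ge cK\sqrt{dn}$. The bound also holds with contexts drawn i.i.d. from a fixed distribution.*

Appendix E contains a sketch and the proof. Contexts are essential here. Without them, a suitably tuned soft elimination policy has $\tilde O(\sqrt{Kn})$ regret (Bian and Jun, 2022). Four features already make the dependence on $K$ linear.

## 5. Related Work

The non-contextual softmax rule is due to Maillard (2011). Boutilier et al. (2020) tuned it by policy gradients and Bian and Jun (2022) sharpened its analysis. Kveton et al. (2020) introduced CoSoftElim, and we know of no later improvement of their bound for it. Yang and Toni (2020) learn the confidence width of a different differentiable policy.

The closest later work is that of Balagopalan and Jun (2025). Their LinMED combines similar weights with an optimal design and has $\tilde O(D\sqrt n)$ regret in dimension $D$, which reads $\tilde O(Kd\sqrt n)$ here. Theorem 1 improves on this rate in the per-arm model, without any design. They also argue, informally and numerically, that without a design, copies of a suboptimal arm delay learning by $\Omega(K)$ rounds. Theorem 6 starts from this idea. We trigger the delay for $\Theta(Kd)$ arm-context pairs, each at the scale of the statistical error. This turns an additive term into a factor of $\sqrt K$ in the leading term.

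Adaptive sampling biases sample means downward (Nie et al., 2018). Hamidi and Bayati (2020) accumulate small biases over many coordinates to make linear Thompson sampling fail without variance inflation. Theorem 5 borrows this plan. Their examples choose the action sets, which lets them force pulls. In our model all arms are always available, and one task must work for all regular projections and all low temperatures. Ben Yahmed et al. (2026) show that LinUCB tolerates small confidence widths on curved action sets but can fail with them on a polygon.

In Theorem 1, bounding regret by cumulative squared prediction error follows Foster and Rakhlin (2020). The quadratic potential that controls this error goes back at least to Dani et al. (2008).

## 6. Conclusions

Under (1), the best regret that tuning CoSoftElim can guarantee is $\tilde\Theta(\sqrt{Kd(K+d)n})$, even when the prior is known. A differentiable policy class that is competitive under all priors needs more than a learned projection. If it keeps regular ridge estimates, it must sometimes prefer a trailing arm to a leader.

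Our prior is adversarial, so the result does not conflict with the gains that Kveton et al. (2020) observe on structured problems. We did not optimize constants, and $C_0$ and $d_0$ are very large. We leave open the logarithmic factors, whether the rate is the same when all arms have unit noise, and whether the term $d\sqrt{Kn}$ persists with i.i.d. contexts.

## Appendix A. Proof of Theorem 1

Let $G_{i,t}=A_{i,t}+4I_d$ and $\xi_{i,t}=\hat\mu_{i,t}-\mu_{i,t}$. Write $s_t=s_{I_t,t}$ and $\xi_t=\xi_{I_t,t}$, and note that $s_t\le1$.

**Widths.** By the matrix determinant lemma and the AM-GM inequality,
$$\sum_t\log(1+s_t^2)=\sum_i\log\det(G_{i,n+1}/4)\le\Gamma.$$
Hence $\sum_ts_t^2/(1+s_t^2)\le\Gamma$ and $\sum_ts_t^2\le2\Gamma$.

**Prediction errors.** Let $\Phi_t=\sum_i\|\hat\theta_{i,t}-\theta_i\|_{G_{i,t}}^2$, so that $\Phi_1\le4K$. A pull of arm $i$ adds $x_t\eta_t$ to $G_{i,t}(\hat\theta_{i,t}-\theta_i)$. The Sherman-Morrison formula gives
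$$\Phi_{t+1}-\Phi_t=\frac{-\xi_t^2+2\xi_t\eta_t+s_t^2\eta_t^2}{1+s_t^2}.$$
Given the past and $I_t$, the noise has mean zero and variance at most one. We sum over $t$ and use $\Phi_{n+1}\ge0$ to get
$$\mathbb E\sum_t\xi_t^2\le2(\Gamma+4K).$$

**One round.** Let $\mathbb E_t$ condition on the past. Suppose that $|\xi_{i,t}|\le ws_{i,t}$ for all $i$, and let $*$ denote an optimal arm. Then
$$\mu_{*,t}-\mu_{I_t,t}=(\mu_{*,t}-\hat\mu_{\max,t})+ws_t\sqrt{S_{I_t,t}}+\xi_t.$$

If the first term is positive, then $\hat\mu_{*,t}\le\hat\mu_{\max,t}<\mu_{*,t}$. So the term is at most $|\xi_{*,t}|$, and $S_{*,t}\le1$. It follows that $\pi_{*,t}\ge1/(eK)$ and $\xi_{*,t}^2\le eK\,\mathbb E_t\xi_t^2$.

For the second term, $S_{i,t}\le\log(1/\pi_{i,t})$. So $\mathbb E_tS_{I_t,t}$ is at most the entropy of the pulled arm, which is at most $\log K$. By Cauchy-Schwarz,
$$\mathbb E_t[\mu_{*,t}-\mu_{I_t,t}]\le w\sqrt{\log K\cdot\mathbb E_ts_t^2}+(1+\sqrt{eK})\sqrt{\mathbb E_t\xi_t^2}.$$

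Gaps are at most 4 and $w$ is valid, so the rounds in which our supposition fails contribute at most 4 to $R$. We sum over rounds, apply Cauchy-Schwarz again, and insert the two bounds above. ∎

## Appendix B. Tools for the Lower Bounds

We write $a\lesssim b$ if $a\le(Kd\log n)^Cb$ for an absolute constant $C$. Only finitely many such factors occur. We choose $C_0$ in (1) so that each is at most $n^{0.01}$, and so that $n$ exceeds any absolute constant that we need.

A *null arm* has $\theta_i=0$ and no noise. Its estimate is always zero. For a regular tuning, let $\Lambda=\Sigma^{-1}\preceq n^{0.2}I_d$. We often use the identity
$$\|x\|_V^2=\max_{y\ne0}\frac{(x^\top y)^2}{y^\top V^{-1}y},\qquad V\succ0.\tag{2}$$

Fix an arm and a round, and drop their indices. Let $N_x$ be the number of past pulls of the arm in context $x$, and $Z_x$ be the sum of their noise. For a regular tuning, (2) gives $\|x\|_V^2\le1/N_x$.

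**Lemma 7.** *Consider a regular tuning and a task with at most $2Kd$ distinct contexts. Under any policy, with probability at least $1-1/n$, the error $u=\hat\theta-\theta$ of every arm in every round satisfies*

$$\text{(a) }\sum_{x:N_x>0}\frac{Z_x^2}{N_x}\le n^{0.2},\qquad\text{(b) }\|u\|_{A+\Lambda}\le2n^{0.1},\qquad\text{(c) }\Big\|\sum_x(N_xx^\top u-Z_x)x\Big\|\le3n^{0.2}.$$

**Proof.** For each arm, context, and $N\le n$, the sum of the first $N$ noise terms has square above $8N\log n$ with probability at most $2n^{-4}$. A union bound shows that the sum in (a) is at most $16Kd\log n\le n^{0.2}$, with the stated probability.

Let $z=\sum_xZ_xx$. The normal equations read $(A+\Lambda)u=z-\Lambda\theta$. By (a) and Cauchy-Schwarz, $|y^\top z|\le n^{0.1}\|y\|_A$ for all $y$. So $\|z\|_V\le n^{0.1}$ by (2). Also $\|\Lambda\theta\|_V\le\|\theta\|_\Lambda\le n^{0.1}$. This proves (b).

The vector in (c) is $Au-z=-\Lambda\hat\theta$. Its norm is at most $n^{0.1}(\|\theta\|_\Lambda+\|u\|_\Lambda)\le3n^{0.2}$. ∎

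**Lemma 8.** *Suppose that arms $2,\dots,K$ are null, and that the task ends with at least $n/2$ rounds of one context in which arm 1 has mean $\Delta>0$. Suppose that, when these rounds begin, arm 1 has a negative estimate and a score of at least $\log(2n)$. Then the conditional expected regret of CoSoftElim is at least $n\Delta/4$.*

**Proof.** The score of arm 1 does not change until that arm is pulled, so its probability stays at most $1/(2n)$. With probability at least $1/2$, it is never pulled. ∎

## Appendix C. Projections and High Temperatures

### C.1 Proof of Lemma 3

Let $\rho$ be the largest eigenvalue of $\Sigma$ and $r=\min\{1,n\rho\}$.

**Case 1: $w^2\ge n^{0.1}r$.** We use a task in which all contexts are $e_1$ and arm 1 is null. The other arms are noiseless with $\theta_i=-\Delta e_1$, where $\Delta=n^{-0.45}$. If $\Sigma_{11}=0$, all scores are zero. Otherwise let $\kappa=1/\Sigma_{11}\ge1/\rho$. After $N$ pulls, arm 2 has estimate $-\Delta N/(\kappa+N)$ and squared width $1/(\kappa+N)$. Arm 1 is a leader, so the score of arm 2 is
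$$\frac{\Delta^2N^2}{w^2(\kappa+N)}\le\frac{\Delta^2nr}{w^2}\le1.$$
Thus $\pi_{1,t}\le1/(1+e^{-1})\le3/4$ in every round, and $R\ge n\Delta/4=n^{0.55}/4$.

**Case 2: $w^2<n^{0.1}r$.** Here $\rho>0$. We use tasks indexed by $j\in[d]$, by $k,m\in[d]\setminus\{j\}$, and by $\epsilon\in\{\pm1\}$. With the task of Case 1, there are at most $2d^3$ tasks.

Arms $2,\dots,K$ are null. Arm 1 is noiseless. Coordinate $k$ of $\theta_1$ is $1/4$, coordinate $j$ is $\epsilon/2$, and all others are $1/(16d)$. First, each $e_l$ with $l\ne j$ is shown for $N=\lfloor n/(2d)\rfloor$ rounds. We call this *training*. All remaining contexts are $x=\epsilon e_j-e_m$, in which arm 1 has mean at least $1/4$. The law of training does not depend on $(m,\epsilon)$.

Let $u$ and $v$ be orthonormal eigenvectors of $\Sigma$ for its largest and smallest eigenvalues. Choose $j$ to maximize $|v_j|$, and $k\ne j$ to maximize $|u_k|$. Orthogonality gives $|u_j|\le\sum_{l\ne j}|u_l|$. So $1\le\|u\|_1\le2d|u_k|$.

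Let $E$ be the event that arm 1 is pulled at least $N/2$ times in each training context. If $\mathbb P(E)<1/2$, then $R\ge N/(64d)\gtrsim n$ and we are done. Otherwise consider $V$, $b$, and $\hat\theta=Vb$ for arm 1 after training. We claim that on $E$,
$$\|V\|\le\min\{\rho,\,3dn^{-0.2}\},\qquad b^\top Vb\ge\frac{(u^\top b)^2}{N+1/\rho}.\tag{3}$$

It suffices to prove (3) for invertible $\Sigma$. For singular $\Sigma$, we keep the data fixed, apply it to $\Sigma+\tau I_d$, and let $\tau\downarrow0$. First, $V\preceq\Sigma$. Next, let $y_{-j}$ be $y$ without coordinate $j$. Since $|v_j|\ge d^{-1/2}$, we have $|y_j|\le\sqrt d(|v^\top y|+\|y_{-j}\|)$. Therefore
$$\|y\|^2\le3d\big[(v^\top y)^2+\|y_{-j}\|^2\big]\le3dn^{-0.2}\,y^\top V^{-1}y.$$
The last step uses that the tuning is not regular and that $N/2\ge n^{0.2}$. This proves the first part of (3). The second follows from (2) with $y=u$.

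The vector $b$ is non-negative, vanishes in coordinate $j$, and has $\|b\|_1\le N$. On $E$,
$$|u^\top b|\ge|u_k|\,(N/8-N/16)\ge N/(32d).$$
Also $N+1/\rho\le2n/r$. By (3), some $m\ne j$ satisfies
$$e_m^\top\hat\theta\ge b^\top\hat\theta/\|b\|_1\gtrsim r.$$
Choose $\epsilon$ so that $\epsilon e_j^\top\hat\theta\le0$. Then $-x^\top\hat\theta\gtrsim r$. By (3), we also have $\|x\|_V^2\lesssim n^{-0.2}r$. So the score of arm 1 in context $x$ is $\gtrsim n^{0.1}$, which exceeds $\log(2n)$.

The pair $(m,\epsilon)$ depends on the training outcome. Since there are fewer than $2d$ pairs, some fixed pair works with probability at least $1/(4d)$. On its task, Lemma 8 gives $R\ge n/(64d)\ge n^{0.55}$. ∎

### C.2 Proof of Lemma 4

Let $\Delta=(h/2)\sqrt{Kd/n}$. Arm 1 is null and the other arms are noiseless with $\theta_i=-\Delta\mathbf 1$. The contexts cycle through $e_1,\dots,e_d$. We show that $\pi_{1,t}\le3/4$ in every round, which gives $R\ge n\Delta/4$.

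If arm 1 is not a leader, then $\pi_{1,t}\le1/2$. Suppose that it is a leader, and let $e_j$ be the context. Some arm $i\ge2$ has been pulled at most $2n/(Kd)$ times in this context. By (2) with $y=e_j$,
$$s_{i,t}^{-2}\le2n/(Kd)+n^{0.2}\le3n/(Kd).$$
The arm is noiseless, so $\hat\theta_{i,t}-\theta_i=-V_{i,t}\Lambda\theta_i$ and $|\hat\mu_{i,t}+\Delta|\le s_{i,t}\|\theta_i\|_\Lambda$. Hence
$$\frac{|\hat\mu_{i,t}|}{s_{i,t}}\le\Delta\Big(\sqrt{3n/(Kd)}+\sqrt d\,n^{0.1}\Big)\le2\Delta\sqrt{n/(Kd)}=h\le w.$$
Thus $S_{i,t}\le1$ and $\pi_{1,t}\le3/4$. ∎

## Appendix D. Analysis of Low Temperatures

### D.1 Sketch

One coordinate acts as a switch that makes arm 1 clearly good or clearly bad. A policy with low regret must obey the switch. This lets us give the other arms many samples in each coordinate, and arm 1 far fewer.

We then remove the switch and show each coordinate briefly. Where arm 1 is overestimated, it is pulled almost always and the error is diluted. Where it is underestimated, it is pulled at most about half of the time. Each coordinate acquires a negative bias of a constant fraction of its width. In the diagonal direction these biases add up to $\Omega(\sqrt d)$ widths, and Lemma 8 applies.

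### D.2 Proof of Theorem 5

**The task.** Let $p=d-1$ and index the coordinates by $0,\dots,p$. Set
$$T=\Big\lfloor\frac n{4d}\Big\rfloor,\quad M=\lceil n^{0.7}\rceil,\quad B=\lfloor10^{-9}M\rfloor,\quad Q=\lceil n^{0.6}\rceil,\quad\delta=\frac B{1024M^{3/2}}.$$
Arms $2,\dots,K$ are null. Arm 1 has standard Gaussian noise and $\theta_1=e_0/2+\delta\sum_{j=1}^pe_j$. The contexts come in blocks of identical rounds, in four stages.

1. Each of $e_0$, $-e_0$, and $e_j-e_0$ for $j\in[p]$ is shown $T$ times.
2. Each $e_j+e_0$ for $j\in[p]$ is shown $M$ times.
3. Each $e_j$ for $j\in[p]$ is shown $B$ times.
4. The context $\bar x=p^{-1/2}\sum_{j=1}^pe_j$ is shown in the remaining rounds, of which there are at least $n/2$.

There are $3d\le2Kd$ distinct contexts. Suppose for contradiction that $R\le n^{0.55}$.

**Random walks.** Let $N_j$ be the current number of pulls of arm 1 in contexts $e_j-e_0$, $e_j+e_0$, and $e_j$. Let $\bar N_j$ be its value after Stage 3. Draw the noise of these pulls in advance, and let $Z_j(N)$ be the sum of the first $N$ terms. The $Z_j$ are independent Gaussian random walks. Define
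$$U_j=Z_j(M-Q),\qquad J_j=\sqrt B+\max_{M-Q\le N\le M+B+Q}|Z_j(N)-U_j|.$$

**Good events.** We use six events.

- *E1: Stages 1 and 2 contain at most $Q$ suboptimal pulls.* Each such pull costs at least $1/4$, so their expected number is at most $4n^{0.55}$. E1 fails with probability at most $4n^{-0.05}$.
- *E2: The conclusions of Lemma 7 hold.* This fails with probability at most $1/n$.
- *E3: In every block, the number of pulls of each arm $i$ is within $Q$ of the sum of $\pi_{i,t}$ over the block.* By Azuma's inequality, this fails with probability at most $6Kd\exp[-n^{0.2}/2]$.
- *E4: $\sum_j|U_j|\ge p\sqrt M/2$.* Each $|U_j|$ has mean at least $3\sqrt M/4$ and variance at most $M$. So E4 fails with probability at most $16/p$.
- *E5: $\sum_jJ_j\le40p\sqrt B$.* Doob's inequality gives $\mathbb EJ_j\le\sqrt B+2\sqrt{B+2Q}\le4\sqrt B$. So E5 fails with probability at most $0.1$.
- *E6: $\sum_jZ_j(\bar N_j)\le\sqrt{20pM}$.* This sum is the final value of a martingale over rounds. Its second moment is $\mathbb E\sum_j\bar N_j\le p(M+B)+4n^{0.55}\le2pM$. So E6 fails with probability at most $0.1$.

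For large $d_0$, all six events hold with probability at least $1/2$. The rest of the argument is deterministic on their intersection.

**Step 1: Null arms have small widths.** In any round, either arm 1 is a leader or all null arms are. So $\pi_{1,t}+\pi_{i,t}\ge1/K$ for every null arm $i$. By E1 and E3, arm $i$ is pulled at least $T/K-3Q\ge T/(2K)$ times in each of the contexts $-e_0$ and $e_j-e_0$. By the triangle inequality, its width in context $e_j$ during Stage 3 is at most $2\sqrt{2K/T}\lesssim n^{-0.5}$.

**Step 2: The estimates of arm 1 are nearly sample means.** During Stage 3 and at its end, E1 gives
$$M/2\le M-Q\le N_j\le M+B+Q\le2M.$$
Let $\hat\theta$ be the current estimated parameter of arm 1 and $u=\hat\theta-\theta_1$. Arm 1 was pulled at least $T-Q$ times in context $e_0$. So Lemma 7(b) gives $|u_0|\le2n^{0.1}/\sqrt{T-Q}$. Coordinate $j$ of Lemma 7(c) gives
$$\Big|u_j-\frac{Z_j(N_j)}{N_j}\Big|\le|u_0|+\frac{3n^{0.2}}{N_j}\lesssim n^{-0.4}.$$
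This is less than $\delta$, which has order $n^{-0.35}$. Therefore
$$\frac{Z_j(N_j)}{N_j}\le e_j^\top\hat\theta\le\frac{Z_j(N_j)}{N_j}+2\delta.\tag{4}$$

**Step 3: The sign of the noise controls the sample size.** Suppose that $U_j>J_j$. Then $Z_j(N_j)>\sqrt B$ throughout Stage 3, and (4) gives $e_j^\top\hat\theta\ge\sqrt B/(2M)$. By Step 1 and $w^2\le d$, each null arm has score $\gtrsim n^{0.3}$ in the block of $e_j$. So $\pi_{1,t}\ge1-1/n$ in this block. By E1 and E3,
$$\bar N_j\ge M+B-2Q-1\ge M+7B/8.$$

Suppose instead that $U_j<-J_j$. Then (4) gives $e_j^\top\hat\theta\le-\sqrt B/(2M)+2\delta<0$ throughout the block. So $\pi_{1,t}\le1/2$ and
$$\bar N_j\le M+B/2+2Q\le M+5B/8.$$

**Step 4: The biases add up.** Let $N^\circ=M+3B/4$ and $D_j=Z_j(\bar N_j)(\bar N_j-N^\circ)/\bar N_j$. If $|U_j|>J_j$, Step 3 gives $D_j\ge B(|U_j|-J_j)/(16M)$. Otherwise $|Z_j(\bar N_j)|\le2J_j$ and $|\bar N_j-N^\circ|\le B$, so $D_j\ge-4BJ_j/M$. In both cases,
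$$D_j\ge\frac BM\Big(\frac{|U_j|}{16}-5J_j\Big).$$
By E4, E5, and $B\le10^{-9}M$,
$$\sum_jD_j\ge\frac{pB}M\Big(\frac{\sqrt M}{32}-200\sqrt B\Big)\ge\frac{pB}{64\sqrt M}.$$
The ratio $M/B$ is bounded by an absolute constant. So $\sqrt{20pM}\le pB/(128\sqrt M)$ for large $d_0$. By E6,
$$\sum_j\frac{Z_j(\bar N_j)}{\bar N_j}=\frac1{N^\circ}\sum_j\big(Z_j(\bar N_j)-D_j\big)\le-\frac{pB}{256M^{3/2}}=-4p\delta.$$
With (4), this shows that $\bar x^\top\hat\theta\le-2\sqrt p\,\delta$ when Stage 4 begins.

**Step 5: Arm 1 is abandoned.** By E1, arm 1 was pulled at least $M/2$ times in each context $e_j+e_0$, and at least $pM/2$ times in $e_0$. So its Gram matrix $A$ satisfies, for all $y$,
$$(\bar x^\top y)^2\le2\sum_{j=1}^p(y_j+y_0)^2+2py_0^2\le\frac4M\,y^\top Ay.$$
By (2), its squared width in context $\bar x$ is at most $4/M$. Its score is thus at least $p\delta^2M/w^2\ge cd/w^2$. This exceeds $\log(2n)$ when $c_*$ is small enough.

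The true mean of arm 1 in context $\bar x$ is $\sqrt p\,\delta$. Lemma 8 gives $R\ge n\sqrt p\,\delta/8\ge cn^{0.65}$, a contradiction. ∎

## Appendix E. Analysis of Crowding

### E.1 Sketch

About half of the arms are null and the others are *specialists*. Three coordinates select one specialist, which is better than the null arms by $\Delta$. All other specialists are much worse. The remaining coordinates give each specialist $d-3$ separate estimation problems.

In each problem, with constant probability, the estimate stays negative for $\Omega(\Delta^{-2})$ pulls. A leader-first policy pays about $K\Delta$ for each of these pulls. There are $\Theta(Kd)$ problems, and they fit into the horizon when $\Delta$ has order $K\sqrt{d/n}$.

### E.2 Proof of Theorem 6

**The task.** Let
$$k=\lfloor K/2\rfloor,\qquad p=d-3,\qquad M=\Big\lfloor\frac n{4Kkp}\Big\rfloor,\qquad\Delta=\frac1{8\sqrt M}.$$
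Arms $k+1,\dots,K$ are null. Arms $i\in[k]$ are the specialists and have standard Gaussian noise. With $a_i=i/K$, define for $i\in[k]$ and $j\in[p]$
$$\theta_i=\frac1K(-a_i^2,\,2a_i,\,-1)\oplus\Delta\mathbf 1_p,\qquad x_{ij}=(1,\,a_i,\,a_i^2)\oplus e_j.$$
Then $\|x_{ij}\|\le2$, $\|\theta_*\|\le1$, and
$$x_{i'j}^\top\theta_i=\Delta-(i-i')^2/K^3.$$

Take any sequence of these $kp$ contexts in which each appears at least $2KM$ times. An i.i.d. uniform sequence has this property with probability at least $1/2$, by Hoeffding's inequality. So the i.i.d. claim follows by conditioning on the sequence.

We may assume that $R\le n^{0.55}$, since otherwise we are done. Call a pull of specialist $i$ in a context $x_{i'j}$ with $i'\ne i$ a *stray pull*. It costs at least $K^{-3}$, and $K^{-3}\ge K\Delta$ by (1). Let $E$ be the event that there are at most $n^{0.6}$ stray pulls and that the conclusions of Lemma 7 hold. It fails with probability at most $K^3n^{-0.05}+1/n\le1/160$.

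**Step 1: Estimates stay negative.** Draw the noise of the pulls of arm $i$ in context $x_{ij}$ in advance, and let $Z_{ij}(N)$ be the sum of the first $N$ terms. Consider a round before which there have been $N$ such pulls.

On $E$, apply Lemma 7(c) to arm $i$ in coordinate $3+j$. Apart from $x_{ij}$, only contexts of stray pulls contribute. By Cauchy-Schwarz and Lemma 7(a,b), their total contribution is at most $n^{0.3}(2n^{0.1}+n^{0.1})$ in absolute value. Hence
$$\big|N(x_{ij}^\top\hat\theta_{i,t}-\Delta)-Z_{ij}(N)\big|\le3n^{0.2}+3n^{0.4}\le\sqrt M/4.$$
For $N\le2M$, we have $N\Delta\le\sqrt M/4$, and thus
$$N\,x_{ij}^\top\hat\theta_{i,t}\le Z_{ij}(N)+\sqrt M/2.\tag{5}$$

Let $F_{ij}$ be the event that $Z_{ij}(N)<-\sqrt M/2$ for all $N\in[M,2M]$. We have $Z_{ij}(M)<-2\sqrt M$ with probability above $0.0227$. Independently, by Kolmogorov's inequality, the walk moves by at most $1.5\sqrt M$ during the next $M$ steps with probability at least $5/9$. So $\mathbb P(F_{ij})\ge1/80$ and $\mathbb P(E\cap F_{ij})\ge1/160$.

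**Step 2: Pulls with negative estimates are expensive.** Let $X_1$ count the rounds in which the optimal arm is pulled while its estimate is negative. Let $X_2$ count the rounds in which it is not pulled. Clearly $R\ge\Delta\,\mathbb EX_2$.

Consider a round in which the optimal arm $i$ has a negative estimate, and so is not a leader. If the null arms are leaders, each has probability at least $\pi_{i,t}$, and there are at least $K/2$ of them. Otherwise another specialist is a leader, and a stray pull has probability at least $\pi_{i,t}$. In both cases, the conditional expected regret of the round is at least $K\Delta\pi_{i,t}/2$. Summing over rounds gives $R\ge(K\Delta/2)\,\mathbb EX_1$.

**Step 3: Counting.** Suppose that $E\cap F_{ij}$ holds. If arm $i$ is pulled at least $2M$ times in context $x_{ij}$, then by (5) this context adds at least $M$ to $X_1$. Otherwise it adds at least $2KM-2M\ge KM$ to $X_2$. Therefore
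$$2R\ge\Delta\,\mathbb E\Big[\frac K2X_1+X_2\Big]\ge\frac{kp}{160}\cdot\frac{KM\Delta}2=\frac{Kkp\sqrt M}{2560}.$$
Since $M\ge n/(8Kkp)$, $k\ge K/3$, and $p\ge d/4$, we get $R\ge cK\sqrt{dn}$. ∎

## Appendix F. Proof of Theorem 2

Let $h=\sqrt{c_*d/\log n}$. Define a distribution over tasks that gives mass $1/4$ to each of the following:

- the uniform distribution on the tasks of Lemma 3;
- the task of Lemma 4 for this $h$;
- the task of Theorem 5, replaced by that of Theorem 6 if $d<d_0$;
- the task of Theorem 6.

Our prior is the product of the marginals of this distribution on instances and on context sequences. A task of mass $q$ has mass at least $q^2$ under the prior. Regret is non-negative on every task, so it suffices to count one task at a time.

If the tuning is not regular, Lemma 3 gives Bayes regret at least $(8d^3)^{-2}n^{0.55}/4$. By (1), this exceeds the claimed bound.

If the tuning is regular, Theorem 6 gives Bayes regret at least $cK\sqrt{dn}$. For $d<d_0$, this already implies the claim. For $d\ge d_0$, there are two cases. If $w\le h$, Theorem 5 gives Bayes regret at least $n^{0.55}/16$, which again exceeds the claimed bound. If $w>h$, Lemma 4 gives Bayes regret at least
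$$\frac{h\sqrt{Kdn}}{128}=\frac{\sqrt{c_*}}{128}\,d\sqrt{Kn/\log n}.$$
Averaging this with the bound from Theorem 6 completes the proof. ∎
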